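# A short proof of the convergence rate for an iterative evaluation of unbounded operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Groetsch's a posteriori convergence theorem for an iterative method that evaluates a closed, densely defined Hilbert space operator $L$ from noisy data. The total error is split once by a spectral projection, and no interpolation inequality is needed. If the exact vector is $(I+L^*L)^{-\mu}w$, with $w\in\mathcal D(L)$ and $\mu>0$, stopping by the discrepancy principle gives an error $O(\delta^{2\mu/(2\mu+1)})$ at noise level $\delta$. This implies both rates in the original theorem.

*2020 Mathematics Subject Classification.* 65J20, 47A52.

*Key words and phrases.* Unbounded operator, stable evaluation, discrepancy principle, spectral projection.

## 1. Introduction

Solving a linear inverse problem often amounts to applying an unbounded operator $L$, such as a derivative or a generalized inverse, to a vector $x$ that has only been measured. The measurement $x^\delta$ may lie outside the domain of $L$, and even when it lies inside, $Lx^\delta$ may be far from $Lx$. The data must therefore be smoothed before $L$ is applied.

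Groetsch [3] proposed an iterative smoothing method for closed, densely defined $L$. His main result, Theorem 4.1 of [3], concerns stopping as soon as the iterate fits the data to within $\tau\delta$, where $\tau>1$, $\|x-x^\delta\|\le\delta$ and $\|x^\delta\|\ge\tau\delta$. If $x=(I+L^*L)^{-\mu}w$ with $w\in\mathcal D(L)$, it bounds the error in $Lx$ by

$$
O\big(\delta^{(2\mu-1)/(2\mu)}\big)\quad\text{for }\tfrac12<\mu\le1,
\qquad
O\big(\delta^{\mu/(\mu+1)}\big)\quad\text{for }\mu\ge1. \tag{1}
$$

This note gives a simpler proof, which yields the better order $\delta^{2\mu/(2\mu+1)}$ for every $\mu>0$, with an explicit constant. We use only von Neumann's theorem on $L^*L$ and the spectral theorem. The proof consists of Sections 2 and 4. Section 3 recovers the a priori results of [3], and Section 5 shows by example that the exponent cannot be raised uniformly over bounded sets of $w$.

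## 2. The iterative method

Let $L:\mathcal D(L)\subseteq H_1\to H_2$ be a closed, densely defined linear operator between Hilbert spaces. Von Neumann's theorem [11, p. 307] states that $I+L^*L$ maps $\mathcal D(L^*L)$ bijectively onto $H_1$, and that

$$A=(I+L^*L)^{-1}$$

is self-adjoint with $0\le A\le I$. This is the operator called $\widetilde L$ in [3], where its use is traced to Lardy [8]. It is injective, so its spectral measure is carried by $(0,1]$.

Fix numbers $0<\beta_j\le1$ such that $\sigma(n)=\sum_{j=1}^n\beta_j\to\infty$, and put $\sigma(0)=0$. The further assumption $\beta_j\to0$ of [3] will not be needed. The method approximates $Lx$ by $Lx_n^\delta$, where

$$
x_0^\delta=0,\qquad x_n^\delta=x_{n-1}^\delta+\beta_nA(x^\delta-x_{n-1}^\delta). \tag{2}
$$

Every iterate lies in $R(A)\subseteq\mathcal D(L)$.

The analysis in [3] follows Hanke and Groetsch [6]. It introduces a second iteration with exact data and estimates the approximation error and the propagated noise separately, the former by an interpolation inequality. The textbook analysis of the discrepancy principle [2, Sections 4.3 and 6.1] has the same structure. That theory is relevant because (2) is a variable-step Landweber iteration for the embedding of $\mathcal D(L)$, with its graph norm, into $H_1$. Our exponent is the classical one for that problem. The comparisons in this note are with these two proofs; we have not had access to the text of the later monograph [4].

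We instead split the total error according to the spectrum. This device is not ours. It is used in the analysis of conjugate gradients going back to Nemirovskii [10] (see [5, Chapter 3] and [2, Chapter 7]), and Lemma 2.1 is the counterpart for (2) of an estimate from that theory. Jahn, Pillaud-Vivien and Schertzer [7] have recently used such a split for stochastic gradient descent in finite dimensions. The contribution here is to show that, in the graph norm, this one step replaces the three lemmas and the stability estimate behind (1).

Since $L$ is closed, $\mathcal D(L)$ is a Hilbert space with norm $\|u\|_L=(\|u\|^2+\|Lu\|^2)^{1/2}$. We recall the standard fact that

$$
\mathcal D(L)=R(A^{1/2}),\qquad \|A^{1/2}v\|_L=\|v\|\quad(v\in H_1). \tag{3}
$$

Indeed, $\langle Af,u\rangle_L=\langle f,u\rangle$ for $f\in H_1$ and $u\in\mathcal D(L)$. Hence $R(A)$ is dense in $\mathcal D(L)$ and $\|Af\|_L=\|A^{1/2}f\|$. Thus $A^{1/2}$ maps the dense subspace $R(A^{1/2})$ of $H_1$ isometrically onto a dense subspace of $\mathcal D(L)$. Its continuous extension is onto $\mathcal D(L)$, and it is still $A^{1/2}$, because graph convergence implies convergence in $H_1$.

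By (2), the residual is

$$
x^\delta-x_n^\delta=p_n(A)x^\delta,\qquad p_n(t)=\prod_{j=1}^n(1-\beta_jt).
$$

On $[0,1]$ we have $0\le p_{j-1}(t)-p_j(t)\le\beta_jt$ and $0\le1-\beta_jt\le e^{-\beta_jt}$. Therefore

$$
0\le 1-p_n(t)\le\sigma(n)t,\qquad 0\le p_n(t)\le e^{-\sigma(n)t}. \tag{4}
$$

Since $te^{-\sigma t/s}\le s/\sigma$ for $s,\sigma>0$, the second bound gives

$$
\|p_n(A)A^s\|\le\big(s/\sigma(n)\big)^s\qquad(s>0,\ n\ge1). \tag{5}
$$

For $\varepsilon>0$, let $P_\varepsilon$ be the spectral projection of $A$ for $(0,\varepsilon]$.

**Lemma 2.1.** *Let $x=A^sv$ with $s\ge1/2$ and $v\in H_1$, and let $\|x-x^\delta\|\le\delta$. For all $n\ge0$ and $\varepsilon>0$,*

$$
\sqrt\varepsilon\,\|Lx-Lx_n^\delta\|\le\|x-x_n^\delta\|+\varepsilon^s\|P_\varepsilon v\|+\varepsilon\sigma(n)\delta. \tag{6}
$$

*Proof.* The error $u=x-x_n^\delta$ lies in $\mathcal D(L)$, and (3) gives

$$
\|Lu\|\le\|A^{-1/2}u\|\le\varepsilon^{-1/2}\|u\|+\|A^{-1/2}P_\varepsilon u\|,
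$$

because $t^{-1/2}\le\varepsilon^{-1/2}$ for $t>\varepsilon$. For the last term, write

$$
u=p_n(A)A^sv+(I-p_n(A))(x-x^\delta). \tag{7}
$$

For $0<t\le\min\{\varepsilon,1\}$, (4) shows that

$$
t^{s-1/2}p_n(t)\le\varepsilon^{s-1/2},\qquad t^{-1/2}(1-p_n(t))\le\sigma(n)\sqrt\varepsilon .
$$

Hence $\|A^{-1/2}P_\varepsilon u\|\le\varepsilon^{s-1/2}\|P_\varepsilon v\|+\sigma(n)\sqrt\varepsilon\,\delta$. Multiplying by $\sqrt\varepsilon$ gives (6). ∎

## 3. A priori stopping scheme

The choice $\varepsilon=1/\sigma(n)$ recovers Theorems 2.1, 3.1 and 3.2 of [3]. Nothing in this section is used later. Write $\widehat L=(I+LL^*)^{-1}$.

**Theorem 3.1.** *Let $x\in\mathcal D(L)$ and $\|x-x^\delta\|\le\delta$.*

(a) *If $n\to\infty$ and $\delta^2\sigma(n)\to0$, then $Lx_n^\delta\to Lx$.*

(b) *If $Lx\in R(\widehat L^\nu)$ with $\nu>0$, there is a constant $C=C(x,\nu)$ such that*

$$\|Lx-Lx_n^\delta\|\le C\sigma(n)^{-\nu}+2\delta\sqrt{\sigma(n)}\qquad(n\ge1,\ \delta\ge0).$$

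*In particular, $\sigma(n)\sim\delta^{-2/(2\nu+1)}$ gives the order $\delta^{2\nu/(2\nu+1)}$.*

*Proof.* Put $\sigma=\sigma(n)$. If $x=A^sv$ with $s\ge1/2$, then (6) and (7) give

$$
\|Lx-Lx_n^\delta\|\le 2\delta\sqrt\sigma+\sqrt\sigma\,\|p_n(A)A^sv\|+\sigma^{1/2-s}\|P_{1/\sigma}v\|. \tag{8}
$$

For (a), take $s=1/2$, as (3) permits. The last two terms tend to zero by dominated convergence, since $\sqrt{\sigma t}\,e^{-\sigma t}$ and the indicator function of $(0,1/\sigma]$ are bounded by $1$ and tend to zero at each $t>0$.

For (b), in view of (5) and (8), it suffices to show that $x\in R(A^{\nu+1/2})$. By (3), $B=LA^{1/2}$ is bounded and $B^*B=I-A$. For $f\in\mathcal D(L)$, applying $L$ to $Af+L^*LAf=f$ gives $LAf=\widehat LLf$. Thus $BA=\widehat LB$, and polynomial approximation yields $A^\nu B^*=B^*\widehat L^\nu$. Write $x=A^{1/2}g$ and $Lx=\widehat L^\nu z$. Then $(I-A)g=B^*Lx=A^\nu B^*z$. For an integer $k\ge\nu$, it follows that

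$$g=A^kg+(I+A+\dots+A^{k-1})(I-A)g\in R(A^\nu).\qquad∎$$

## 4. A posteriori stopping scheme

Fix $\tau>1$ and $\delta>0$, and assume as in [3] that $\|x^\delta\|\ge\tau\delta$. The discrepancy principle, due to Morozov [9], stops at the first index $N=n(\delta)$ for which

$$
\|x^\delta-x_N^\delta\|<\tau\delta. \tag{9}
$$

The test fails at index $0$, so $N\ge1$. We choose $\varepsilon$ so that each of the three terms on the right of (6) is at most a constant times $\delta$.

**Theorem 4.1.** *Let $x=A^\mu w$ with $w\in\mathcal D(L)$ and $\mu>0$. If $\|x-x^\delta\|\le\delta$ and $\|x^\delta\|\ge\tau\delta$, then the index $N$ exists and*

$$
\|Lx-Lx_N^\delta\|\le\Big(2\tau+\mu+\frac32\Big)\Big(\frac{\|w\|_L}{\tau-1}\Big)^{1/(2\mu+1)}\delta^{2\mu/(2\mu+1)}. \tag{10}
$$

*Proof.* Put $s=\mu+1/2$. By (3), $x=A^sv$ with $\|v\|=\|w\|_L$. Since $\|v\|\ge\|x\|\ge(\tau-1)\delta$, there is an $\varepsilon\in(0,1]$ with

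$$\varepsilon^s\|v\|=(\tau-1)\delta .$$

Whenever $\varepsilon\sigma(n)>s$, (5) gives

$$
\|x^\delta-x_n^\delta\|\le\|p_n(A)(x^\delta-x)\|+\|p_n(A)A^sv\|<\delta+\varepsilon^s\|v\|=\tau\delta .
$$

So $N$ exists and $\varepsilon\sigma(N-1)\le s$, whence $\varepsilon\sigma(N)\le s+1$. Also $\|x-x_N^\delta\|\le(\tau+1)\delta$, by (9) and the triangle inequality. Now (6) gives

$$
\sqrt\varepsilon\,\|Lx-Lx_N^\delta\|\le(\tau+1)\delta+(\tau-1)\delta+(s+1)\delta .
$$

Substituting the value of $\varepsilon$ yields (10). ∎

This contains Theorem 4.1 of [3] in full, since for every $\mu>0$

$$
\frac{2\mu}{2\mu+1}=1-\frac1{2\mu+1}>\max\Big\{1-\frac1{2\mu},\;1-\frac1{\mu+1}\Big\},
$$

and the two numbers on the right are the exponents in (1).

Like the proofs in [2] and [3], this one bounds the stopping index by the decay estimate (5). Unlike them, it needs no iteration with exact data, no upper bound on the exact-data residual at the stopping index, and no interpolation inequality. The stopping test is applied directly to the error of the computed iterate. The proof also dispenses with three features particular to [3]: the passage to $\widehat L$ on $H_2$, the limit $\sigma(n)/\sigma(n-1)\to1$, and the distinction between two ranges of $\mu$.

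## 5. An illustration

Let $L$ be differentiation in $L^2[0,1]$, with domain $H^1[0,1]$. Then $L^*Lu=-u''$ with Neumann boundary conditions. The operator $A$ fixes the constant function $1$, and for $k\ge1$ it has the unit eigenfunctions $\varphi_k(\xi)=\sqrt2\cos k\pi\xi$ with eigenvalues $t_k=(1+k^2\pi^2)^{-1}$. For $\mu=1$, (1) gives the order $\delta^{1/2}$ for the derivative, while (10) gives $\delta^{2/3}$.

The usual two-point argument (see, e.g., [1, Theorem 3.1]) shows that the exponent in (10) is sharp for this operator. Fix $\mu>0$ and take

$$
\delta=t_k^{\mu+1/2},\qquad x^\delta=1,\qquad x_\pm=1\pm\delta\varphi_k=A^\mu w_\pm,\qquad w_\pm=1\pm t_k^{1/2}\varphi_k .
$$

Then $\|w_\pm\|_L=\sqrt2$ and $\|x_\pm-x^\delta\|=\delta$, and $\|x^\delta\|\ge\tau\delta$ for large $k$. Any approximation computed from $x^\delta$ and $\delta$ must miss one of $Lx_+$ and $Lx_-$ by at least

$$
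\tfrac12\|Lx_+-Lx_-\|=k\pi\delta=\sqrt{1-t_k}\;\delta^{2\mu/(2\mu+1)} .
$$

Letting $k\to\infty$, we see that no method achieves a larger exponent uniformly over $\|w\|_L\le\sqrt2$.

## References

[1] O. Davydov and S. Solodky, *On optimal recovery of unbounded operators from inaccurate data*, arXiv:2505.07123 (2025).

[2] H. W. Engl, M. Hanke and A. Neubauer, Regularization of Inverse Problems, Kluwer, Dordrecht, 1996.

[3] C. W. Groetsch, *An iterative stabilization method for the evaluation of unbounded operators*, Proc. Amer. Math. Soc. 134 (2006), 1173–1181.

[4] C. W. Groetsch, Stable Approximate Evaluation of Unbounded Operators, Lecture Notes in Math. 1894, Springer, Berlin, 2007.

[5] M. Hanke, Conjugate Gradient Type Methods for Ill-Posed Problems, Longman, Harlow, 1995.

[6] M. Hanke and C. W. Groetsch, *Nonstationary iterated Tikhonov regularization*, J. Optim. Theory Appl. 98 (1998), 37–53.

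[7] T. Jahn, L. Pillaud-Vivien and A. Schertzer, *Minimax-optimal early stopping for SGD via the discrepancy principle*, arXiv:2609.11273 (2026).

[8] L. J. Lardy, *A series representation of the generalized inverse of a closed linear operator*, Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur. (8) 58 (1975), 152–157.

[9] V. A. Morozov, Methods for Solving Incorrectly Posed Problems, Springer, New York, 1984.

[10] A. S. Nemirovskii, *The regularizing properties of the adjoint gradient method in ill-posed problems*, USSR Comput. Math. Math. Phys. 26 (1986), no. 2, 7–16.

[11] F. Riesz and B. Sz.-Nagy, Functional Analysis, Ungar, New York, 1955.
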